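# Sharp worst-case rates of the reflected gradient method with prescribed variable step sizes for monotone equations in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the reflected gradient method can gain from variable step sizes on unconstrained monotone Lipschitz problems. The two starting points coincide, and the $N$ steps are arbitrary positive numbers, fixed in advance from $N$ and the Lipschitz constant. For affine mappings, the best worst-case residual of the last iterate has exact order $N^{-\gamma}$, where $\gamma\approx0.6275$ is determined by an equation in Gamma functions. A nonincreasing step sequence attains this order. For nonlinear mappings the best order is $N^{-1/2}$, even among firmly nonexpansive ones: steps that improve on $N^{-1/2}$ by a large factor $g$ for linear mappings of the plane have worst-case residual at least $N^{c\log g}$ for gradients of smooth convex functions. Applications are given to pseudocontractive mappings and equilibrium problems.

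**Keywords:** Reflected Gradient Method, Monotone Mappings, Variable Step Sizes, Lower Bound, Variational Inequality Problem.

**2010 Mathematics Subject Classification:** 47H05, 47J25, 65K15, 90C60

## Introduction

Throughout, $H$ denotes a real Hilbert space. A mapping $A:H\to H$ is *monotone*, *$L$-Lipschitz* or *firmly nonexpansive* if, respectively,

$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le L\|x-y\|,\qquad \langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$$

for all $x,y\in H$. Given a nonempty closed convex set $C\subseteq H$, the variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall\,x\in C.\tag{1}$$

For monotone Lipschitz $A$, the extragradient method [8] solves (1) using two values of $A$ per iteration, and Popov's method [13] uses one. Malitsky [11] obtained a scheme with one value of $A$ and one projection,

$$x_{n+1}=P_C\big(x_n-\lambda A(2x_n-x_{n-1})\big),\qquad 0<\lambda<(\sqrt2-1)/L.$$

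Ofoedu, Osigwe, Ibeh and Ezeamama [12] let the step vary while keeping the reflection unchanged:

$$x_{n+1}=P_C(x_n-\lambda_nAy_n),\qquad y_{n+1}=2x_{n+1}-x_n.\tag{2}$$

They proved convergence for decreasing steps that stay away from zero and below Malitsky's bound. They applied the case $C=H$ to zeros, fixed points and equilibrium problems. Their theorems do not say whether variable steps can make the method faster.

To state that question, take $C=H$ and $y_0=x_0$, and scale so that $L=1$. For $\lambda=(\lambda_0,\dots,\lambda_{N-1})\in\,]0,\infty[^N$ and a class $\mathcal F$ of mappings, put

$$R(\lambda,\mathcal F)=\sup\{\|Ax_N\| : A\in\mathcal F,\ Ax^*=0,\ \|x_0-x^*\|\le1\}.$$

Let $\mathcal M$ be the class of monotone $1$-Lipschitz mappings on real Hilbert spaces, and let $\mathcal A$ consist of its affine members.

Cai and Zheng [3] proved that small constant steps give $R(\lambda,\mathcal M)=O(N^{-1/2})$. The matching lower bound of [6] concerns methods with constant coefficients, while the lower bound for general first-order methods has order $N^{-1}$ only [16]. Recently, Wu, Zheng, Cai and Luo [15] showed that power-law steps give the extragradient method the rate $O(N^{-2/3+\varepsilon})$ on biaffine saddle problems. They also showed that the exponent $2/3$ is optimal when its two half-steps are equal, and they report a rate $O(N^{-0.577})$ for the optimistic gradient method with random steps. Their extragradient analysis rests on the fact that each iteration contributes one scalar factor to the error. Scheme (2) has memory: its iterations contribute matrices that do not commute.

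Our purpose is to find the best rate of (2) over all positive step sequences. We prove that, up to absolute constant factors,

$$\inf_\lambda R(\lambda,\mathcal A)\asymp N^{-\gamma},\qquad \inf_\lambda R(\lambda,\mathcal M)\asymp N^{-1/2}.$$

Here $\gamma=1/\beta\approx0.6275$, and $\beta$ is the unique root in $]1,2[$ of

$$\beta\,\Gamma\!\Big(\frac{3-\beta}2\Big)\Gamma\!\Big(\frac\beta2\Big)=(\beta-1)\,\Gamma\!\Big(1-\frac\beta2\Big)\Gamma\!\Big(\frac{1+\beta}2\Big).\tag{3}$$

The first statement is the main result. Its order is attained by a nonincreasing sequence, so the monotonicity required in [12] costs nothing there, although the upper bound on the steps must be lifted. The lower bounds also apply to the worst case of (1), which includes $C=H$. The accelerated upper bound is proved only for $C=H$, with steps depending on $N$. Adaptive and negative steps are not considered.

Power laws for both the steps and the test weight, and the associated Mellin integral, were used in [15]. Lemma 2.1 uses the classical transfer matrix of the Ising chain [9]. The convex functions in Lemma 3.2 adapt the chain of Huber functions that Jung, Cho and Yun [7] built for gradient descent, following Ma and Chen [10].

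## 1 Preliminaries

The letters $c$ and $K$ denote positive absolute constants that may change from line to line. We write $r_+=\max\{r,0\}$ and $\log_+r=(\log r)_+$, and we identify $\mathbb R^2$ with $\mathbb C$. For the standard potential theory used below, see [14].

**Lemma 1.1.** *Let $p_{-1}=p_0=1$ and*

$$p_{n+1}(t)=(1+2\lambda_nt)p_n(t)-\lambda_nt\,p_{n-1}(t).\tag{4}$$

*If $Ax=B(x-x^*)$ with $B$ linear, then $x_n-x^*=p_n(-B)(x_0-x^*)$. Moreover,*

$$p_n(t)=\sum_{S\subseteq\{0,\dots,n-1\}}2^{e(S)}\prod_{j\in S}\lambda_jt,\qquad e(S)=\#\{j: j,j+1\in S\}.\tag{5}$$

**Proof.** The first assertion follows from (2). In the sum (5) for $p_n$, the sets containing $n-1$ contribute $p_n-p_{n-1}$. Hence the sets containing $n$ contribute $\lambda_nt\,[p_{n-1}+2(p_n-p_{n-1})]$ to the sum for $p_{n+1}$. So the sums satisfy (4). ∎

From now on, $p=p_N$ and

$$\rho(s)=\frac{1+2s+\sqrt{1+4s^2}}2,\qquad d(s)=s-\log\rho(s).$$

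At negative arguments, $\rho$ is the contraction factor in the strongly monotone theorem of [12].

**Lemma 1.2.** *The function $d$ changes sign exactly once on $]0,\infty[$, from negative to positive, and $d(s)\sim-s^2/2$ as $s\to0$. There is a unique $\beta\in\,]1,2[$ with*

$$\int_0^\infty d(s)s^{-1-\beta}\,ds=0,\tag{6}$$

*and (6) is equivalent to (3).*

**Proof.** We have $d(0)=0$, $d(s)\sim s$ at infinity, and

$$d'(s)=\frac{2s-1}{2s}\Big(1-\frac1{\sqrt{1+4s^2}}\Big).$$

This gives the first assertion. If $s_0$ is the positive zero of $d$, then $\int_0^\infty d(s)(s/s_0)^{-b}\,ds/s$ decreases strictly from $+\infty$ to $-\infty$ as $b$ runs through $]1,2[$. Thus $\beta$ exists and is unique.

Integration by parts and the substitution $x=2s$ turn (6) into $E(\beta-1)=E(\beta)$, where

$$E(r)=\int_0^\infty\big(1-(1+x^2)^{-1/2}\big)x^{-1-r}dx=\frac{\Gamma(1-\frac r2)\Gamma(\frac{1+r}2)}{r\sqrt\pi}.$$

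This is (3). ∎

When $\lambda_nt=i\sigma$ with $\sigma\ge0$, the characteristic roots of (4) are $\rho_\pm(\sigma)=\frac12+i\sigma\pm\frac12D(\sigma)$. Here $D=\sqrt{1-4\sigma^2}$ for $\sigma\le\frac12$, and $D=i\sqrt{4\sigma^2-1}$ otherwise. Put $\phi=\log|\rho_+|$.

**Lemma 1.3.** *The function $\phi$ decreases on $[0,\frac12]$ and increases afterwards. We have*

$$\max\{\sigma,2^{-1/2}\}\le|\rho_+|\le1+2\sigma,\qquad|\rho_-|\le\min\{1,|\rho_+|\},$$

*and $-2\sigma^2\le\phi(\sigma)\le-\sigma^2/2$ for $\sigma\le\frac12$. Finally,*

$$\int_0^\infty\phi(\sigma)\sigma^{-1-\beta}d\sigma=0.\tag{7}$$

**Proof.** The number $|\rho_+|^2$ equals $(1+D)/2$ for $\sigma\le\frac12$, and $\frac14+(\sigma+\sqrt{\sigma^2-1/4})^2$ otherwise. Together with $\rho_+\rho_-=i\sigma$, this gives the monotonicity and the estimates.

With principal branches, $d$ is holomorphic in the open first quadrant and extends continuously to its closure, with $\operatorname{Re}d(i\sigma)=-\phi(\sigma)$. It is $O(|s|^2)$ at zero and $O(|s|)$ at infinity. So the path in (6) can be rotated to the imaginary axis, which gives $\int_0^\infty d(i\sigma)\sigma^{-1-\beta}d\sigma=0$. Take real parts. ∎

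**Lemma 1.4** (Crouzeix and Palencia [5]). *If $B$ is a bounded operator on a complex Hilbert space and $f$ is a polynomial, then*

$$\|f(B)\|\le(1+\sqrt2)\sup_{\|v\|=1}|f(\langle Bv,v\rangle)|.$$

**Lemma 1.5** (Cai and Zheng [3, Theorem 3]). *If every $\lambda_n$ equals $1/4$, then $R(\lambda,\mathcal M)\le KN^{-1/2}$.*

The last result is stated in [3] for Euclidean spaces, with a constant independent of the dimension. It passes to $H$ by compressing $A$ to the span of $x^*$, the finitely many iterates and their images.

## 2 Main Result

The following lemma removes the dependence on the order of the steps. It holds on the positive axis, which corresponds to mappings that are not monotone. We shall carry it to the imaginary axis by potential theory.

**Lemma 2.1.** *For all positive steps and all $t\ge0$,*

$$\prod_{j<N}(1+\lambda_jt)\le p(t)\le\prod_{j<N}\rho(\lambda_jt).$$

**Proof.** The first inequality is clear from (5). Let

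$$T=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad T_j=T^{1/2}\begin{pmatrix}1&0\\0&\lambda_jt\end{pmatrix}T^{1/2},\qquad v=T^{1/2}\begin{pmatrix}1\\0\end{pmatrix}.$$

Then $\|v\|=1$, and (5) says that $p(t)=\langle v,T_0\cdots T_{N-1}v\rangle$. The matrix $T_j$ is symmetric and positive semidefinite, with trace $1+2\lambda_jt$ and determinant $\lambda_jt$. Hence $\|T_j\|=\rho(\lambda_jt)$. ∎

### 2.1 Lower bound for every positive step sequence

**Theorem 2.2.** *For every $N\ge1$ and $\lambda\in\,]0,\infty[^N$ there is $\omega\in[-1,1]$ such that, for $Ax=i\omega x$ on $C=\mathbb R^2$ and $y_0=x_0$, scheme (2) satisfies*

$$\|Ax_N\|\ge cN^{-\gamma}\|x_0\|.$$

**Proof.** Put $\varepsilon=\max_{|y|\le1}|y\,p(iy)|$ and $h=N^{-\gamma}$. By Lemma 1.1, we must show that $\varepsilon\ge ch$. Let $F(s)=\log|p(hs)|$. For an absolute constant $\theta\in\,]0,1[$ to be chosen, set

$$\mathcal L=\int_1^\infty\Big(\frac s\theta F(\theta)-F(s)\Big)s^{-1-\beta}ds.$$

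*Step 1: $\mathcal L\ge0$.* By Lemma 2.1, $\mathcal L\ge\sum_j\Psi(\lambda_jh)$, where

$$\Psi(x)=\frac{\log(1+\theta x)}{\theta(\beta-1)}-\int_1^\infty\log\rho(sx)\,s^{-1-\beta}ds.$$

Since $\rho(sx)\le s(1+2x)$ for $s\ge1$,

$$\Psi(x)\ge\frac{\log(1+x)}{\beta-1}-\frac{\log(1+2x)}\beta-\frac1{\beta^2}.$$

This is positive for all $x$ beyond some $\bar x$ that does not depend on $\theta$. Also,

$$\Psi(x)\ge x^\beta\int_x^\infty d(s)s^{-1-\beta}ds-\frac{\theta x^2}{2(\beta-1)}.$$

By Lemma 1.2, the first term is positive for every $x>0$ and is asymptotic to $x^2/(4-2\beta)$ at zero. It is therefore at least $cx^2$ on $]0,\bar x]$. Fix $\theta$ so small that $\Psi\ge0$ on this interval too.

*Step 2: passage to the imaginary axis.* Let $G(s,w)=\log|(s+\bar w)/(s-w)|$ be the Green function of the right half-plane. Factoring $p$ gives, for $s>0$,

$$F(s)=\frac1\pi\int_{\mathbb R}\frac{s\,F(iy)}{s^2+y^2}\,dy-\sum_wG(s,w),$$

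where $w$ runs, with multiplicity, over the zeros of $p(h\,\cdot)$ with positive real part. Thus

$$\mathcal L=\int_{\mathbb R}k(y)F(iy)\,dy-\sum_wW(w),$$

where

$$k(y)=\frac1\pi\int_1^\infty\Big(\frac1{\theta^2+y^2}-\frac1{s^2+y^2}\Big)s^{-\beta}ds,\qquad W(w)=\frac{G(\theta,w)}{\theta(\beta-1)}-\int_1^\infty G(s,w)s^{-1-\beta}ds.$$

Note that $0<k(y)\le K(1+|y|)^{-1-\beta}$.

We claim that $W\ge0$. The integral in $W$ is continuous on the closed half-plane and harmonic off $[1,\infty[$. So $W$ is superharmonic off this ray, and it vanishes on the imaginary axis and at infinity. By the minimum principle, it suffices to consider real $w\ge1$.

For $0<s<1\le w$ we have $G(s,w)\ge2s/w$. Use this first at $s=\theta$, and then to extend the range of integration:

$$W(w)\ge\int_0^\infty\Big(\frac{2s}w-G(s,w)\Big)s^{-1-\beta}ds=-\frac{2w^{-\beta}}\beta\,\mathrm{p.v.}\!\int_0^\infty\frac{s^{2-\beta}}{1-s^2}\,ds=-\frac{\pi w^{-\beta}}\beta\tan\frac{\pi\beta}2>0.$$

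The claim and Step 1 give $\int k(y)F(iy)\,dy\ge0$.

*Step 3: conclusion.* The polynomial $y\,p(iy)$ has degree $N+1$. By the Bernstein–Walsh inequality, $|y\,p(iy)|\le\varepsilon(2|y|)^{N+1}$ for real $|y|\ge1$. Therefore

$$0\le\int_{\mathbb R}k(y)\log\frac{\varepsilon}{h|y|}\,dy+(N+1)\int_{|y|>1/h}k(y)\log(2h|y|)\,dy\le\Big(\int_{\mathbb R}k\Big)\log\frac\varepsilon h+K+KNh^\beta.$$

As $Nh^\beta=1$, it follows that $\varepsilon\ge ch$. ∎

### 2.2 A nonincreasing sequence that attains the bound

**Theorem 2.3.** *There is an absolute constant $\delta\in\,]0,\frac12]$ such that, for every $N\ge1$, the steps*

$$\lambda_n=\frac14\max\Big\{1,\Big(\frac M{n+26}\Big)^\gamma\Big\},\qquad M=\lfloor\delta N\rfloor,\tag{8}$$

*satisfy $R(\lambda,\mathcal A)\le KN^{-\gamma}$. Consequently, $\inf_\lambda R(\lambda,\mathcal A)\asymp N^{-\gamma}$.*

**Proof.** We may assume $M>26$, since otherwise $N$ is bounded. The complexified linear part of a member of $\mathcal A$ has its numerical range in the half-disc $\{|z|\le1,\ \operatorname{Re}z\ge0\}$. By Lemmas 1.1 and 1.4 and the maximum principle, it suffices to prove $|z\,p(-z)|\le KN^{-\gamma}$ on the boundary of this half-disc.

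*Step 1: the dominant roots.* Fix $y\in\,]0,1]$. Put $\sigma_n=\lambda_ny$ and $\sigma(x)=\frac y4(M/x)^\gamma$, so that $\sigma_n=\sigma(n+26)$ for $n\le M-26$. By (7), $\int_0^\infty\phi(\sigma(x))\,dx=0$. Lemma 1.3 gives

$$\int_0^{26}\phi(\sigma(x))\,dx\ge26(\log_+\sigma_0-1),\qquad\int_M^\infty\phi(\sigma(x))\,dx\ge-\frac{My^2}{8(2\gamma-1)}.$$

The sum $\sum_{n<M-26}\phi(\sigma_n)$ differs from $\int_{26}^M\phi(\sigma(x))\,dx$ by at most the variation of $\phi$ on $[0,\sigma_0]$, which is at most $2+\log_+\sigma_0$. There are at least $N/2$ remaining indices, and each has $\phi(\sigma_n)\le-y^2/32$. Thus, if $\delta\le(2\gamma-1)/8$,

$$\sum_{n<N}\phi(\sigma_n)\le28-25\log_+\sigma_0.\tag{9}$$

*Step 2: the cost of changing eigenvectors.* For $\sigma\ne\frac12$, define a norm on $\mathbb C^2$ by $\|(u,v)\|_\sigma=\max_\pm|u-\rho_\pm(\sigma)v|$. Let $w_n=(p_n(iy),p_{n-1}(iy))$. At $t=iy$, (4) reads $p_{n+1}-\rho_\mp p_n=\rho_\pm(p_n-\rho_\mp p_{n-1})$, with the roots evaluated at $\sigma_n$. Hence

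$$\|w_{n+1}\|_{\sigma_n}\le e^{\phi(\sigma_n)}\|w_n\|_{\sigma_n}.$$

We have $|v|\le2\|(u,v)\|_\sigma/|D|$ and $|\rho_\pm'|\le(1+4\sigma)/|D|$. So for fixed $w\ne0$ and almost every $\sigma$,

$$\Big|\frac{\partial}{\partial\sigma}\log\|w\|_\sigma\Big|\le\frac2{|\sigma-\frac12|}.\tag{10}$$

Set $\xi=10^{-4}(1+\sigma_0)^{-2}$. At most one index satisfies $|\sigma_n-\frac12|<\xi$. Indeed, if $\sigma_{n+1}>\frac14$, then $n+27=26(\sigma_0/\sigma_{n+1})^\beta\le416\,\sigma_0^2$, and so

$$\sigma_n-\sigma_{n+1}\ge\frac{\gamma\sigma_{n+1}}{n+27}>2\xi.$$

The exceptional step, if there is one, multiplies $\|w_n\|_\infty$ by at most $1+3\sigma_n\le5e^{\phi(\sigma_n)}$.

The other indices form at most two intervals, on each of which $\sigma_n$ is monotone and stays on one side of $\frac12$. On such an interval, $\xi\le|\sigma_n-\frac12|\le\xi^{-1}$, so by (10) the changes of norm cost at most $\xi^{-4}$ in total. Also $|D|^2\ge2\xi$ there, which with Lemma 1.3 gives $\xi\|w\|_\infty\le\|w\|_{\sigma_n}\le\xi^{-1}\|w\|_\infty$. Each interval therefore costs at most $\xi^{-6}$ in the maximum norm. By (9),

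$$|p(iy)|\le5\xi^{-12}\exp\sum_{n<N}\phi(\sigma_n)\le\frac K{1+\sigma_0}.$$

Hence $|y\,p(\pm iy)|\le K/\lambda_0\le KM^{-\gamma}$.

*Step 3: the arc.* Let $|z|=1$ and $\operatorname{Re}z\ge0$, and consider (4) at $t=-z$. For $n<M-26$, step $n$ multiplies the maximum norm by at most $1+3\lambda_n\le2M/(n+26)$. The product of these factors is at most $(2M)^M/M!\le(2e)^M$.

The later steps have the characteristic equation $\mu(2\zeta-1)=\zeta(1-\zeta)$, where $\mu=z/4$. A root with $|\zeta|=1$ would satisfy

$$\frac1\mu=\frac1{1-\zeta}-\frac1\zeta,\qquad 0\le\operatorname{Re}\frac1\mu=\frac12-\operatorname{Re}\zeta.$$

Then $|1-\zeta|\ge1$ and $|1/\mu|\le2$, which is false. At $z=-i$, both roots lie in the open unit disc by Lemma 1.3. By continuity this holds on the whole arc, and by compactness the powers of the companion matrix decay at a uniform exponential rate. Therefore $|p(-z)|\le K(2e)^Me^{-cN}$, which is exponentially small in $N$ once $\delta$ is fixed small enough.

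This proves the upper bound, and Theorem 2.2 gives the last assertion. ∎

## 3 Nonlinear Lower Bound

We use two classes of firmly nonexpansive mappings.

- The class $\mathcal P$ consists of the multiplications by $i\omega/(1+i\omega)$, $\omega\in\mathbb R$, on $\mathbb R^2$.
- The class $\mathcal G$ consists of the $\frac12$-Lipschitz gradients of convex functions on Euclidean spaces. These are firmly nonexpansive by the Baillon–Haddad theorem [1].

The idea is that acceleration on $\mathcal P$ needs many triples of consecutive long steps, and each such triple amplifies the residual on $\mathcal G$.

Let $\ell=\sqrt N$ and $\tilde\lambda_j=\min\{\lambda_j,\ell\}$. For $0\le j\le N-3$, let $\mu_j$ and $\nu_j$ be the least and the greatest of $\tilde\lambda_j,\tilde\lambda_{j+1},\tilde\lambda_{j+2}$. Put

$$X=\sum_j\tilde\lambda_j+\sum_j\mu_j\nu_j,\qquad\Lambda(a)=\sum_j\log_+(\lambda_j/a).$$

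**Lemma 3.1.** *For $4\le a\le\ell$,*

$$\log\big(2aR(\lambda,\mathcal P)\big)\ge\tfrac12\Lambda(a)-KX/a^2.$$

**Proof.** Give the edge $\{j,j+1\}$ the weight $\tilde\lambda_j\tilde\lambda_{j+1}$, and select disjoint edges greedily in order of decreasing weight. Call the selected edges and the remaining single indices *blocks*, and call the other edges *cuts*. Each cut meets a selected edge of at least the same weight. Its weight is thus at most $\mu_j\nu_j$ for the triple that these two edges span. Different cuts give different triples, so the cuts have total weight at most $X$.

For a block $J$, let $p_J$ be the part of (5) with $S\subseteq J$. For $V\subseteq J$, let $p_{J,V}$ be the part with $V\subseteq S\subseteq J$. Thus $p_J$ has the form $1+ut$ or $1+(u+v)t+2uvt^2$ with $u,v>0$. Since $(u+v)^2\ge4uv$, it is a product of factors $1+\alpha t$ with $|\arg\alpha|\le\pi/4$. In the sector $\Sigma=\{|\arg t|\le2\pi/3\}$ we therefore have $|p_J(t)|\ge c\,p_J(|t|)$, and hence

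$$|p_{J,V}(t)/p_J(t)|\le\prod_{j\in V}K\epsilon_j,\qquad\epsilon_j=\min\{1,\lambda_j|t|\}.\tag{11}$$

In (5), write the factor belonging to a cut $e$ as $1+\mathbf 1_{e\subseteq S}$ and expand. This gives

$$Q:=\frac p{\prod_Jp_J}=\sum_{\mathcal E}\prod_J\frac{p_{J,\,J\cap V(\mathcal E)}}{p_J},$$

where $\mathcal E$ runs over the sets of cuts and $V(\mathcal E)$ is the set of their endpoints. In each $\mathcal E$ choose a maximal family $\mathcal E'$ of disjoint edges. Then $|V(\mathcal E)|\le4|\mathcal E'|$, and a given $\mathcal E'$ comes from at most $4^{|\mathcal E'|}$ sets $\mathcal E$. So (11) yields

$$|Q(t)|\le\prod_{\text{cuts }\{j,j+1\}}(1+K\epsilon_j\epsilon_{j+1})\qquad(t\in\Sigma).$$

Now let $t=w/(1-w)$, with $w$ in the half-disc $\{|w|\le2/a,\ \operatorname{Re}w\ge0\}$. Then $t\in\Sigma$ and $\epsilon_j\le4\tilde\lambda_j/a$, so $\log|Q|\le KX/a^2$. At $w=1/a$ we have $Q\ge1$. Seen from this point, the segment $i[1/a,2/a]$ has a positive harmonic measure independent of $a$. By the two-constants theorem, there is $y\in[1/a,2/a]$ such that

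$$\log|Q(t_*)|\ge-KX/a^2,\qquad t_*=iy/(1-iy).$$

For a block with two steps $u,v$,

$$|p_J(iy)|^2=1+(u-v)^2y^2+4u^2v^2y^4\ge\max\{1,uy,vy\}^2.$$

The corresponding bound for a single step is clear. Hence $\sum_J\log|p_J(iy)|\ge\frac12\Lambda(a)$.

The segment from $iy$ to $t_*$ has length at most $y^2$ and lies in $\Sigma\cap\{|t|\ge y/2\}$. On it, (11) and the identity $tp_J'=\sum_{j\in J}p_{J,\{j\}}$ give $|p_J'/p_J|\le K\sum_{j\in J}\tilde\lambda_j$. Therefore $\log|p(t_*)|\ge\frac12\Lambda(a)-KX/a^2$. Finally, multiplication by $-t_*$ belongs to $\mathcal P$, and $|t_*|\ge1/(2a)$. ∎

Taking $a=\ell$ shows that steps bounded independently of $N$, as in [12], cannot improve the order $N^{-1/2}$ even on $\mathcal P$.

For $-1\le n<m\le N$, let $U(n,m)=\sum_{n<j<m}\lambda_j$. If $m<N$, let

$$s(n,m)=\max_{n<j<m}\big(\lambda_j-U(j,m)\big)_+,\qquad\kappa(n,m)=\frac{(\lambda_m-s(n,m))_+}{8(1+U(n,m))},$$

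where an empty maximum is $0$. The number $s(n,m)$ measures how far the reflected points $y_j$ have run ahead of $x_m$. It has no counterpart for gradient descent.

**Lemma 3.2.** *If $-1=m_0<m_1<\dots<m_k<m_{k+1}=N$, then*

$$R(\lambda,\mathcal G)\ge\frac1{8(1+U(m_k,N))}\prod_{i=1}^k\kappa(m_{i-1},m_i).$$

**Proof.** We may assume that all factors are positive. Write $U_i=U(m_i,m_{i+1})$ and $s_i=s(m_{i-1},m_i)$. Put $\tau_0=0$, $\delta_0=1/(8(1+U_0))$ and, for $i\ge1$,

$$\tau_i=\delta_{i-1}(U_{i-1}+s_i),\qquad\delta_i=\frac{\delta_{i-1}(\lambda_{m_i}-s_i)}{8(1+U_i)}.$$

On $\mathbb R^{k+2}$ define

$$f(u)=\sum_{i=0}^kh_i(u_i-u_{i+1}-\tau_i),\qquad h_i'(r)=\min\{r_+/8,\ \delta_i\}.$$

Then $\nabla f\in\mathcal G$ and $\nabla f(0)=0$. Start from $x_0=(1,0,\dots,0)$. Let $\varphi_i(n)\ge0$ be the value taken by $h_i'$ at $u=y_n$, and set

$$\Phi_i(n)=\sum_{j<n}\lambda_j\varphi_i(j)+\lambda_{n-1}\varphi_i(n-1),\qquad\Phi_i(0)=0.$$

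With $\Phi_{-1}\equiv1$ and $\Phi_{k+1}\equiv0$, the argument of $h_i$ at $y_n$ is

$$\Phi_{i-1}(n)-2\Phi_i(n)+\Phi_{i+1}(n)-\tau_i.\tag{12}$$

We show by induction on $n$ that $\varphi_i(n)=0$ for $n\le m_i$, and $\varphi_i(n)=\delta_i$ for $m_i<n\le m_{i+1}$.

If $n\le m_i$, then $\Phi_i(n)=\Phi_{i+1}(n)=0$. Moreover, $\Phi_{i-1}(n)$ is either $0$ or $\delta_{i-1}\big(U_{i-1}-U(n-1,m_i)+\lambda_{n-1}\big)$, and so it is at most $\tau_i$. Thus (12) is nonpositive.

If $m_i<n\le m_{i+1}$, then $\Phi_{i-1}(n)-\tau_i\ge8\delta_i(1+U_i)$ and $\Phi_i(n)\le2\delta_iU_i$. Thus (12) is at least $8\delta_i$, which finishes the induction.

The last estimate also holds for $i=k$ at $x_N$, where the extra summand of each $\Phi_i$ is omitted. So the last coordinate of $\nabla f(x_N)$ is $-\delta_k$, and $\delta_k$ is the stated bound. ∎

Let $\Pi(n,m)$ be the greatest value of $\prod_i\kappa(n_{i-1},n_i)$ over all chains $n=n_0<\dots<n_r=m$. The next lemma shows that any long step can be reached, even when $\kappa(n,m)=0$.

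**Lemma 3.3.** *Let $q=10^4$ and $-1\le n<m<N$. If $\lambda_m>100$ and $b\ge\max_{n<j\le m}\lambda_j$, then*

$$\Pi(n,m)\ge\frac b{8q(1+U(n,m))}\Big(\frac{\lambda_m-100}b\Big)^q.$$

**Proof.** Write $\hat\lambda_j=\lambda_j-100$ and use induction on $m$. If no index $j$ strictly between $n$ and $m$ satisfies $\lambda_j-U(j,m)>\lambda_m-\hat\lambda_m/q$, then $\kappa(n,m)\ge\hat\lambda_m/(8q(1+U(n,m)))$, which suffices.

Otherwise take the greatest such $j$, and put $U=U(j,m)$ and $u=U/\hat\lambda_m$. Then

$$\hat\lambda_j/\hat\lambda_m>1+u-1/q,\qquad s(j,m)\le\min\{U,\ \lambda_m-\hat\lambda_m/q\}.$$

In particular $\lambda_j>100$. Since $\Pi(n,m)\ge\Pi(n,j)\kappa(j,m)$, it is enough to prove that $\kappa(j,m)(1+u-1/q)^q\ge1$.

If $U\le\lambda_m/100$, then $\kappa(j,m)>6$, while $(1-1/q)^q\ge\frac14$. If $U>\lambda_m/100$, then $U>1$ and $u>1/100$. In this case $\kappa(j,m)\ge1/(16qu)$, while $(1+u-1/q)^q\ge\binom q3(u/2)^3\ge16qu$. ∎

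**Theorem 3.4.** *There are absolute constants $c>0$ and $g_0\ge2$ such that, for every $N\ge1$, $\lambda\in\,]0,\infty[^N$ and $g\ge g_0$,*

$$R(\lambda,\mathcal P)\le\frac1{g\sqrt N}\quad\Longrightarrow\quad R(\lambda,\mathcal G)\ge N^{c\log g}.$$

**Proof.** Bernstein's inequality for $z\,p(-z)$ on the circle $|z-\frac12|=\frac12$, applied at $z=0$, gives $R(\lambda,\mathcal P)\ge1/(2N+2)$. So by increasing $g_0$ we may assume that $N$ is large. Put

$$Z=1+\frac{\log_+R(\lambda,\mathcal G)}{\log N},\qquad Y=NZ+X.$$

Lemma 3.1 gives

$$\Lambda(a)\le KY/a^2\quad(4\le a\le\ell),\qquad\log(g/2)\le KY/N.\tag{13}$$

It suffices to prove that $Y\le KNZ$, for then $Z-1\ge c\log g$ when $g_0$ is large.

*Step 1: counting long triples.* Let $\eta=1/(4q)$, $a_1=\ell^{1/(1+\eta)}$ and $k(a)=\#\{j:\mu_j\ge a\}$. Let $a_0\le a\le a_1$, where $a_0\ge200$ is a large absolute constant, and put $b=a^{1+\eta}\le\ell$. If $k(a)>0$, choose $r\ge k(a)/3$ disjoint triples with $\mu_j\ge a$, and let $j_1<\dots<j_r$ be their first indices. With $j_0=-3$, define

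$$L_i=\sum_{j=j_{i-1}+3}^{j_i}\log_+(\lambda_j/b),\qquad T_i=\sum_{j=j_{i-1}+3}^{j_i}(1+\tilde\lambda_j).$$

On this range of $j$ we have $\lambda_j\le e^{L_i}\min\{\lambda_j,b\}$. Apply Lemma 3.3 with $be^{L_i}$ in place of $b$ to reach $j_i$, and then use $\kappa(j,j+1)=\lambda_{j+1}/8$ twice. This gives

$$\Pi(j_{i-1}+2,\ j_i+2)\ge c\,a^{11/4}e^{-qL_i}/T_i.$$

Similarly $1+U(j_r+2,N)\le N^2e^{L_{r+1}}$, where $L_{r+1}=\sum_{j>j_r+2}\log_+(\lambda_j/b)$. We have $\sum T_i\le Y$ and $\sum L_i\le\Lambda(b)$. Lemma 3.2 and the inequality of arithmetic and geometric means yield

$$R(\lambda,\mathcal G)\ge\frac{e^{-q\Lambda(b)}}{8N^2}\Big(\frac{c\,a^{11/4}r}Y\Big)^r.$$

Either $r\le Ya^{-5/2}$, or the expression in parentheses is at least $a^{1/8}$. In both cases, (13) gives

$$k(a)\le K\Big(Ya^{-5/2}+\frac{Ya^{-2-2\eta}+Z\log N}{\log a}\Big).$$

Now $a_1^{2+2\eta}=N$, and $a^{2+2\eta}/\log a$ increases on $[a_0,a_1]$. It follows that

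$$Nk(a_1)\le K\Big(NZ+\frac Y{\log N}\Big),\qquad k(a)\le KYa^{-2-2\eta}\quad(0<a\le a_1).\tag{14}$$

For $a<a_0$, the second bound holds simply because $k(a)\le N\le Y$.

*Step 2: summation.* We have $\#\{j:\tilde\lambda_j\ge a\}\le\min\{N,\Lambda(a/e)\}\le KY/a^2$ for $0<a\le\ell$. So the $i$-th largest of the $\tilde\lambda_j$, and also of the $\nu_j$, is at most $K(Y/i)^{1/2}$. By (14), the $i$-th largest of the numbers $\min\{\mu_j,a_1\}$ is at most $K(Y/i)^{1/2-\vartheta}$, where $\vartheta=\eta/(2+2\eta)$. The rearrangement inequality gives

$$X\le Nk(a_1)+K\sum_{i=1}^N(Y/i)^{1-\vartheta}.$$

Therefore $Y\le K\big(NZ+Y/\log N+Y^{1-\vartheta}N^\vartheta\big)$. For large $N$ this implies $Y\le KNZ$. ∎

**Corollary 3.5.** *For every class $\mathcal F$ with $\mathcal P\cup\mathcal G\subseteq\mathcal F\subseteq\mathcal M$, we have $\inf_\lambda R(\lambda,\mathcal F)\asymp N^{-1/2}$. This includes $\mathcal M$ and the class of firmly nonexpansive mappings.*

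**Proof.** By Theorem 3.4, either $R(\lambda,\mathcal P)>1/(g_0\sqrt N)$ or $R(\lambda,\mathcal G)\ge1$. Lemma 1.5 gives the upper bound. ∎

## 4 Applications

In this section, (2) is again used with $C=H$ and $y_0=x_0$.

### 4.1 Fixed points of pseudocontractive mappings

A mapping $T:H\to H$ is *pseudocontractive* when $A=I-T$ is monotone. For this $A$, (2) is the fixed point scheme of [12].

**Corollary 4.1.** *Let $T$ be affine and pseudocontractive, let $I-T$ be $L$-Lipschitz, and let $Tx^*=x^*$. The steps (8), divided by $L$, give*

$$\|x_N-Tx_N\|\le KLN^{-\gamma}\|x_0-x^*\|,$$

*and no prescribed positive steps give a better order on this class. Over all firmly nonexpansive $T$ with a fixed point, the best order for prescribed positive steps is $N^{-1/2}$.*

**Proof.** Apply Theorems 2.2 and 2.3 to $(I-T)/L$. For the last assertion, use Corollary 3.5 and the fact that $T$ is firmly nonexpansive exactly when $I-T$ is. ∎

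### 4.2 Equilibrium problems

The equilibrium problem [2] for $F:H\times H\to\mathbb R$ asks for $x^*$ with $F(x^*,y)\ge0$ for all $y$. The resolvent $J_F$ [4] sends $x$ to the point $z$ satisfying $F(z,y)+\langle z-x,y-z\rangle\ge0$ for all $y$. The scheme of [12] for this problem is (2) with $A=I-J_F$.

**Corollary 4.2.** *For every $N\ge1$ and $\lambda\in\,]0,\infty[^N$ there are a monotone Lipschitz mapping $B$ on a Euclidean space, an equilibrium $x^*$ of $F(x,y)=\langle Bx,y-x\rangle$, and a point $x_0\ne x^*$ such that*

$$\|x_N-J_Fx_N\|\ge cN^{-1/2}\|x_0-x^*\|.$$

**Proof.** Take $A\in\mathcal P\cup\mathcal G$, $x^*$ and $x_0$ from Corollary 3.5. In both classes $I-A$ is a bijection with Lipschitz inverse. The mapping $B=A\circ(I-A)^{-1}$ is Lipschitz, and it is monotone because $A$ is firmly nonexpansive. Finally, $Bx^*=0$ and $J_F=(I+B)^{-1}=I-A$. ∎

These bifunctions satisfy conditions (A1)–(A4) of [12].

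## 5 Numerical Example

At $\beta=1.5$, the two sides of (3) are approximately $2.252$ and $1.643$. At $\beta=1.6$ they are approximately $2.418$ and $2.472$. Newton's method gives $\beta\approx1.5936$ and $\gamma\approx0.6275$. The proofs do not use these decimal values.

The order of the steps affects the error. By (5), the sequences $(1,2,3)$ and $(1,3,2)$ give, respectively,

$$p(t)=1+6t+19t^2+24t^3\quad\text{and}\quad p(t)=1+6t+20t^2+24t^3.$$

To see why triples matter in Section 3, let $Ax=i\omega x$, take equal steps $a$, and put $\sigma=a\omega$. After one, two and three steps, $\|x_n\|^2/\|x_0\|^2$ equals

$$1+\sigma^2,\qquad1+4\sigma^4,\qquad1-\sigma^2+\sigma^4+16\sigma^6.$$

So three equal steps are needed before any contraction occurs. For $a=100$ and $\omega=1/300$, the third value is $673/729$. The same three steps, applied to the convex function of Lemma 3.2 with $(m_1,m_2,m_3)=(0,1,2)$, start at distance $1$ from a minimizer and end with

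$$\|\nabla f(x_3)\|\ge\tfrac18\big(\tfrac{100}8\big)^3>244.$$
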